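# Selecting the largest random effect within crossed mixed effect models

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical best linear unbiased predictors (EBLUPs) are routinely used to pick out the unit with the largest random effect. We ask how often this succeeds, and how often any method can succeed, in a balanced crossed mixed effect model with $p\ge1$ row covariates and continuously distributed row effects.

Suppose first that the row effects have a finite upper endpoint with tail exponent $a$, and that the row covariates are sampled from a bounded, non-atomic, nondegenerate distribution. Under moment conditions, if $a<2$, the largest EBLUP misses the best row with probability tending to one, however fast the number of columns grows. With enough columns, the BLUPs, which use the true parameters, select consistently for every $a$, whereas the EBLUPs do so if and only if $a>2$.

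We then show that this collapse is avoidable. For every full rank design, we construct a randomised rule whose success probability is at least a universal constant times $1/(p+1)$ times that of the BLUPs. This holds in finite samples, without tail or moment conditions. For designs in general position, no rule can guarantee a factor larger than $1/(p+1)$. For centrally symmetric designs, a linear programming rule attains half of this bound.

## 1 Introduction

Mixed effect models are often fitted in order to find the best of many units, such as sires, schools or films, after allowing for their observed characteristics. The usual procedure is to predict the random effects and report the units with the largest predictions. In suitable normal models, ranking by best linear unbiased predictors (BLUPs) maximises the probability of a correct ordering (Portnoy, 1982). In practice the random effects need not be normal, and the parameters are estimated, giving empirical BLUPs (EBLUPs).

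Asymptotic theory suggests that neither departure is serious. EBLUPs are consistent without normality in nested models (Jiang, 1998), and their errors are asymptotically normal (Lyu and Welsh, 2022). Lyu, Sisson and Welsh (2025) extended this theory to crossed models. For a table with $g$ rows, $h$ columns and no interaction, they showed that the EBLUP of the row effect $\alpha_i$ satisfies

$$
\hat\alpha_i-\alpha_i=\bar e_{i.}-\frac1g\sum_{s=1}^gH_{is}\alpha_s+o_p(g^{-1/2}+h^{-1/2}),\tag{1}
$$

where $\bar e_{i.}$ is the average error in row $i$ and $H_{is}$ is a leverage computed from the row covariates. In an application to movie ratings, they found that the movie effects have a short upper tail, and they reported the three movies with the largest EBLUPs.

The expansion and the application together raise a question. The second term in (1) varies from row to row, and is of order $g^{-1/2}$ however many columns we observe. When the upper tail is short, the gaps between the leading effects can be much smaller than this. Does the largest EBLUP then belong to the largest random effect? If not, is there a method that still has a reasonable chance of finding it?

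We study these questions in the model

$$
y_{ijk}=\xi_0+x_i^T\xi_1+w_{ijk}^T\xi_2+\alpha_i+\beta_j+\gamma_{ij}+e_{ijk},\tag{2}
$$

for $i=1,\dots,g$, $j=1,\dots,h$ and $k=1,\dots,m$. Here $x_i$ is a $p$-vector of row covariates, and $w_{ijk}$ collects the other covariates. The model without interaction has $m=1$ and $\gamma_{ij}=0$. We select rows; columns are handled by transposing the table.

For the EBLUPs, there is a sharp transition at tail exponent two. With uniform row effects and bounded continuous covariates, for example, the EBLUPs arrange the ten best rows in an asymptotically uniformly random order, and none of these rows appears among the ten largest EBLUPs. Our main result is that the unavoidable cost of not knowing $\xi_1$ is much smaller. For every design in general position, the worst-case cost is a factor of order $p+1$ in the probability of correct selection, whatever the size of the table.

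The closest earlier work is that of Hall and Miller (2010), who determined how much noise the leading ranks can tolerate under various tail conditions. Our statement about BLUPs is of their type; the obstacle we study is estimation of the slopes, which remains when there is no noise. Ivanov and Matsak (2013) obtained limit laws for the values of extreme regression residuals. The frontier estimator used in Section 4 goes back to Aigner and Chu (1968), and its asymptotic theory under tail conditions is developed by Smith (1994) and Chernozhukov (2005). Horrace and Schmidt (2000) and Mogstad et al. (2024) construct confidence sets for the best unit from simultaneous comparisons, leaving the size of the set to be determined by the data. We know of no previous guarantee for covariate-adjusted selection that is uniform in both the number of units and the distribution of their effects.

Section 2 sets out the notation. Section 3 treats selection by EBLUPs, Section 4 constructs distribution-free rules, and Section 5 shows that they are optimal up to constants. Section 6 concludes. All proofs are in the Supplementary Material that follows it.

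## 2 Notation

Throughout, $p\ge1$. The variables $\alpha_i$, $\beta_j$, $\gamma_{ij}$ and $e_{ijk}$ are mutually independent and identically distributed within each family, and the distribution function $F$ of $\alpha_i$ is continuous. Bars and dots denote averages.

We assume that the row averages $\bar w_{i.}$ do not depend on $i$. Any linear regression function can be embedded in this form by splitting each covariate into its row average and the deviation from it, with a separate slope for each. Lyu, Sisson and Welsh (2025) use such a decomposition in their simulations and data analysis.

The row means of the response are

$$
z_i=\bar y_{i.}=\zeta+x_i^T\xi_1+u_i,\qquad u_i=\alpha_i+\varepsilon_i,\qquad \varepsilon_i=\bar\gamma_{i.}+\bar e_{i.},
$$

where $\zeta=\xi_0+\bar w^T\xi_2+\bar\beta$. The pairs $(\alpha_i,u_i)$ are independent and identically distributed, and are independent of $\zeta$.

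When the variances exist, put $\lambda=\sigma_e^2+m\sigma_\gamma^2+hm\sigma_\alpha^2$. The BLUP of $\alpha_i$ is $hm\sigma_\alpha^2\lambda^{-1}(z_i-x_i^T\xi_1)$ plus a term that does not depend on $i$ (Lyu, Sisson and Welsh, 2025, Section 1). The BLUPs therefore order the rows by $u_i$.

The centred row covariates, viewed as vectors of length $ghm$, are eigenvectors of the covariance matrix of the responses with eigenvalue $\lambda$. They are also orthogonal to the intercept and to the other covariates. The generalised least squares equations thus separate, so the maximum likelihood and REML estimators $\hat\xi_1$ both equal the ordinary least squares slope of $z_i$ on $x_i$. Hence the EBLUPs order the rows by

$$
r_i=u_i-x_i^T\Delta,\qquad \Delta=\hat\xi_1-\xi_1 .
$$

If $\hat\sigma_\alpha^2=0$, the EBLUPs are all equal and we break the tie using $r_i$.

Let $I$, $I_B$ and $I_E$ be the rows that maximise $\alpha_i$, $u_i$ and $r_i$, respectively. We call $I$ the *best row*, and write

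$$
\pi_B=P(I_B=I),\qquad \pi_E=P(I_E=I).
$$

The benchmark $\pi_B$ is defined even when no moments exist. It does not depend on the covariates, and it is at least $1/g$, because $I_B=I$ whenever $\varepsilon_I=\max_i\varepsilon_i$.

A *plane* is an affine function $\ell$ on $\mathbb R^p$. It lies *above* $z=(z_1,\dots,z_g)$ if $\ell(x_i)\ge z_i$ for all $i$.

## 3 Selection by EBLUPs

We describe the ordering produced by the EBLUPs under the following condition.

**Condition A**

1. The dimension $p$ and the distributions of the random terms are fixed. Both $g\to\infty$ and $h\to\infty$, at any relative rate, and $m\ge1$ is arbitrary.
2. The variables $\alpha_i$, $\gamma_{ij}$ and $e_{ijk}$ have zero means and finite variances.
3. $F$ has a finite upper endpoint $\alpha^+$, and $1-F(\alpha^+-t)\sim\kappa t^a$ as $t\downarrow0$, for some $\kappa,a>0$.
4. The $x_i$ are drawn independently, and independently of the random terms, from a fixed non-atomic distribution $G$ with compact support $\mathcal X$ and positive definite covariance matrix $D$.

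Any density with a finite positive limit at its upper endpoint has $a=1$. Examples are the uniform distribution and the reflected exponential and half-normal distributions used to model inefficiency.

**Theorem 1.** *Suppose Condition A holds with $a<2$. For each fixed $K$, the order in which the EBLUPs arrange the $K$ best rows is asymptotically uniform over the $K!$ possibilities. Moreover, for fixed $K$ and $L$, the probability that any of the $K$ best rows is among the $L$ rows with the largest EBLUPs tends to zero.*

To show that the estimated slopes are responsible, we next take enough columns for the noise to be negligible. Let $Z\sim N(0,\sigma_\alpha^2D^{-1})$, and write $t_+=\max(t,0)$.

**Theorem 2.** *Suppose Condition A holds, $h/g^{2/a}\to\infty$, and $E|\gamma_{11}|^q+E|e_{111}|^q<\infty$ for some $q>\max(a,2)$. Then $\pi_B\to1$, while*

$$
\pi_E\to\begin{cases}1,&a>2,\\ \rho,&a=2,\\ 0,&a<2,\end{cases}
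$$

*where*

$$
\rho=E\int\!\!\int_0^\infty2\kappa t\exp\Big[-\kappa\int\big(t+\{(x'-x)^TZ\}_+\big)^2\,G(dx')\Big]dt\,G(dx)\in(0,1).
$$

*When $a<2$, the covariate $x_{I_E}$ of the selected row converges in distribution to the almost surely unique maximiser of $x^TZ$ over $\mathcal X$.*

**Remark 1.** The covariate of the best row has distribution $G$. When $a<2$, Theorem 2 places the covariate of the EBLUP winner, in the limit, at an extreme point of the convex hull of $\mathcal X$. None of these conclusions depends on $\xi_1$, so adjusting for a single irrelevant covariate is enough to cause the failure. There is no conflict with (1), since each EBLUP remains consistent.

## 4 Distribution-free selection

We now fix the size of the table and drop the tail and moment conditions.

**Condition B**

1. The integers $g\ge p+2$, $h\ge1$ and $m\ge1$ are arbitrary.
2. The covariates are fixed, and the matrix $X$ with rows $(1,x_i^T)$ has rank $p+1$.

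Let $c$ belong to the convex hull of the $x_i$. The *frontier plane* at $c$ minimises $\ell(c)$ among the planes above $z$, which is a linear programming problem. We break ties by successively minimising $\ell(x_1),\dots,\ell(x_g)$. Each objective is bounded below and $X$ has full rank, so this defines a unique plane. Its *contact set* is

$$
C(c)=\{i:\ell(x_i)=z_i\}.
$$

The Tukey depth $\operatorname{dep}(c)$ is the smallest proportion of the $x_i$ lying in a closed half-space that contains $c$.

**Theorem 3.** *Suppose Condition B holds.*

*(i) Almost surely $|C(c)|\le p+1$, and*

$$
P\{I\in C(c)\}\ge\operatorname{dep}(c)\,\pi_B .
$$

*(ii) Suppose also that $p=1$, $g$ is even, the $x_i$ are distinct, and $c$ lies strictly between the two middle values. Number the rows on each side of $c$ from $1$ to $g/2$, moving outwards. Select the contact row with the smaller number, breaking a tie with a fair coin. This row is the best with probability at least $(2\log2-1)\pi_B>0.386\,\pi_B$.*

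**Remark 2.** If the $x_i$ are centrally symmetric about $c$, then $\operatorname{dep}(c)\ge1/2$. For a sample from a centrally symmetric $G$, the uniform law of large numbers for half-spaces gives a point of depth at least $1/2-o_p(1)$. Thus, in the setting of Theorem 2 with $a<2$ and such a $G$, the contact rows include the best row with probability at least $1/2-o(1)$. The rows with the $p+1$ largest EBLUPs include it with probability $o(1)$.

For a general design, the centrepoint theorem (Rado, 1946) only guarantees a point of depth $1/(p+1)$. Choosing one contact row at random then guarantees only $\pi_B/(p+1)^2$. The next theorem removes the dependence on the geometry of the design, and allows any confidence level.

**Theorem 4.** *Suppose Condition B holds and $0<\delta\le1/2$. There is a randomised set $S$ of rows, constructed from $X$, $z$ and $\delta$ alone, such that*

$$
P(I\in S\mid I_B=I)\ge1-\delta
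$$

*and, for every value of the data, the expectation over the randomisation satisfies*

$$
E|S|\le 96\,(p+1)\,\delta^{-1}\log(16/\delta).
$$

*In particular, $P(I\in S)\ge(1-\delta)\pi_B$.*

**Remark 3.** Applying the theorem with $u_i$ in place of $\alpha_i$ and no noise gives $P(I_B\in S)\ge1-\delta$. So $S$ is a finite-sample prediction set for the row that we would select if we knew all the parameters. The bound on its size does not involve $g$, $h$, $m$ or any of the distributions.

The construction treats the rows as voters and the planes above a subsample as candidates, each row preferring planes that are lower at its own covariate. A *stable lottery* (Cheng et al., 2020; see also Fishburn, 1984) produces a few planes that compare well with every candidate, including the unknown true one. We retain the rows lying above at least one of these planes. A single subsample gives a size bound containing a factor $\log g$, which we remove by intersecting the results from several subsamples. Simon (2015) and Hanneke (2016) use related devices in learning theory.

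## 5 The minimax probability of correct selection

An *$L$-rule* is a possibly randomised function of all the data that returns at most $L$ rows. The design is in *general position* if every $p+1$ rows of $X$ are linearly independent. In that case, for a set $B$ of $p+1$ rows and $i\notin B$, there is a unique representation

$$
(1,x_i^T)=\sum_{l\in B}\lambda_{il}\,(1,x_l^T),
$$

and we put $\Lambda_{B,i}=\sum_{l\in B}|\lambda_{il}|$. Let $F_a$ be the distribution of $a/(a+1)-U^{1/a}$, where $U$ is uniform on $(0,1)$. It is bounded and has mean zero and tail exponent $a$.

**Theorem 5.** *Suppose Condition B holds, the design is in general position, and $F=F_a$ with $0<a\le1$. Every $L$-rule $S$, even one that knows $\xi_2$ and the distributions of all the random terms, satisfies*

$$
\inf_{\xi_0,\xi_1}P(I\in S)\le\frac{L}{p+1}+(p+1)\operatorname*{ave}_{B,\ i\notin B}\big\{(1+\Lambda_{B,i})^a-1\big\},
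$$

*where the average is over all such pairs $(B,i)$.*

For given covariates and given $g$, $h$ and $m$, define

$$
V_L=\sup_{S}\ \inf\ \frac{P(I\in S)}{\pi_B}.
$$

The supremum is over $L$-rules. The infimum is over the regression parameters and all distributions allowed in Section 2. Thus $V_L$ is the largest fraction of the success probability of the BLUPs that can be guaranteed. Combining Theorems 3–5 gives our main result.

**Corollary 6.** *Suppose Condition B holds and the design is in general position. Then, for every $L\ge1$,*

$$
\max\Big\{\frac1{2700},\ \max_c\operatorname{dep}(c)\Big\}\,\min\Big(1,\frac L{p+1}\Big)\ \le\ V_L\ \le\ \min\Big(1,\frac L{p+1}\Big).
$$

*The lower bound does not require general position.*

For centrally symmetric designs in general position, the two bounds are within a factor of two. With one covariate taking an even number of distinct values, one for each row, Theorem 3(ii) sharpens them to $0.386<V_1\le0.5$.

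## 6 Conclusion

Accurate prediction of each random effect does not ensure accurate selection. Under Condition A with $a<2$, the leverage term in (1) destroys the ordering of the leading rows, and additional columns do not restore it. Nevertheless, for any design in general position, the worst-case price of unknown slopes is only a factor of order $p+1$. In practice, we suggest reporting the contact set at a deep point together with the row with the largest EBLUP. This list has at most $p+2$ rows, carries the guarantee of Theorem 3, and is consistent whenever the EBLUPs are.

We have not determined the exact value of $V_L$ or the best dependence on $\delta$ in Theorem 4. That theorem is an existence result: its constants are not optimised, and we do not give an efficient algorithm for it. Our arguments also use balance, which makes the $u_i$ identically distributed.

## Supplementary Material

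### S1 Proof of Theorem 1

Write $d_i=\alpha^+-\alpha_i$ and $s_g=g^{-1/a}$, and let $(k)$ denote the row with the $k$th largest effect. We begin with some limits that hold for every $a$.

The variables $1-F(\alpha_i)$ are uniform. Condition A3 therefore gives, jointly for $k\le K$,

$$
d_{(k)}/s_g\xrightarrow{D}(\Gamma_k/\kappa)^{1/a},\tag{3}
$$

where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit rate Poisson process. Since the labels $(k)$ depend only on the row effects, the pairs $(x_{(k)},\varepsilon_{(k)})$ are independent, identically distributed and independent of the row effects.

We have $\Delta=\hat D^{-1}g^{-1}\sum_i(x_i-\bar x)u_i$, where the sample covariance matrix $\hat D$ converges to $D$. The $\varepsilon_i$ contribute $O_p\{(gh)^{-1/2}\}$ to this expression. Replacing $\bar x$ by the mean $\mu_x$ of $G$, and deleting the $K$ best rows from the sum, each change it by $O_p(g^{-1})$. Hence

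$$
\Delta=\Delta_K+o_p(g^{-1/2}),\qquad \Delta_K=D^{-1}\frac1g\sum_{k>K}(x_{(k)}-\mu_x)\alpha_{(k)} .
$$

Note that $\Delta_K$ is independent of $\{(x_{(k)},\varepsilon_{(k)}):k\le K\}$.

Almost surely, $g^{-1}\sum_i\alpha_i^2\to\sigma_\alpha^2$ and $g^{-1}\max_i\alpha_i^2\to0$. The covariates are bounded, so Lindeberg's theorem applies conditionally on the row effects and gives

$$
-g^{1/2}\Delta_K\xrightarrow{D}Z.\tag{4}
$$

The conditional limit does not depend on the row effects. Thus (3) and (4) hold jointly with the $x_{(k)}$, $k\le K$, and the three components of the limit are independent.

Now let $a<2$, so that $s_g=o(g^{-1/2})$. For $k\le K$,

$$
r_{(k)}=\alpha^++W_k+o_p(g^{-1/2}),\qquad W_k=\varepsilon_{(k)}-x_{(k)}^T\Delta_K,
$$

and $W_1,\dots,W_K$ are exchangeable. For fixed $v\ne0$, the distribution of $v^TZ$ is continuous, so the convergence of distribution functions implied by (4) is uniform. Consequently, for $\eta>0$,

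$$
\sup_{b}P(|b-g^{1/2}v^T\Delta_K|\le\eta)\to P(|v^TZ|\le\eta).
$$

For distinct $k,l\le K$, condition on the covariates and noise terms of rows $(k)$ and $(l)$. Take $v=x_{(k)}-x_{(l)}$, which is almost surely nonzero because $G$ has no atoms. Dominated convergence gives

$$
\lim_{\eta\downarrow0}\limsup_{g}P(g^{1/2}|W_k-W_l|\le\eta)=0 .
$$

With probability tending to one, the $W_k$ are therefore distinct and in the same order as the $r_{(k)}$. Exchangeability proves the first assertion.

If row $(k)$ is among the $L$ leading rows overall, then it is among the $L$ leading rows of $(1),\dots,(K')$, for every $K'\ge\max(k,L)$. The probability of the latter event tends to $L/K'$. Letting $K'\to\infty$ proves the second assertion. ∎

### S2 Proof of Theorem 2

Here $A$ denotes a constant that may change from line to line. The Marcinkiewicz–Zygmund inequality gives $E|\varepsilon_1|^q\le Ah^{-q/2}$. Also $P(d_1\le t)\le At^a$ for all $t>0$. Since $q>a$,

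$$
E(s_g+d_1)^{-q}=\int_0^\infty q(s_g+t)^{-q-1}P(d_1\le t)\,dt\le As_g^{a-q}.
$$

By independence of $\varepsilon_i$ and $d_i$ and Markov's inequality, for every $\eta>0$,

$$
P\{|\varepsilon_i|>\eta(s_g+d_i)\text{ for some }i\}\le A\eta^{-q}(hs_g^2)^{-q/2}\to0.\tag{5}
$$

*The BLUPs, and the EBLUPs when $a\ge2$.* Let $J$ maximise $u_i-x_i^Tv$, where $v=0$ for the BLUPs and $v=\Delta$ for the EBLUPs. In these cases $|v|=O_p(s_g)$. Comparing rows $J$ and $(1)$, and using (5) with $\eta=1/2$, we obtain with probability tending to one

$$
d_J\le3d_{(1)}+2s_g+A|v|=O_p(s_g).
$$

The expected number of rows with $d_i\le ts_g$ is at most $At^a$, so the true rank of $J$ is bounded in probability. We may therefore restrict the maximisation to the $K$ best rows, let $g\to\infty$, and then let $K\to\infty$.

By (3)–(5), the scores $(u_{(k)}-x_{(k)}^Tv-\alpha^+)/s_g$ converge jointly in distribution. For the BLUPs, and for the EBLUPs when $a>2$, the limits are $-(\Gamma_k/\kappa)^{1/a}$. These are uniquely maximised at $k=1$, so the success probability tends to one.

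For the EBLUPs when $a=2$, the limits are $-(\Gamma_k/\kappa)^{1/2}+X_k^TZ$, where the $X_k$ are independent draws from $G$. Almost surely there are no ties. The points $\{(\Gamma_k/\kappa)^{1/2},X_k\}$ form a Poisson process with intensity $2\kappa t\,dt\,G(dx)$, independent of $Z$. A point $(t,x)$ has both the smallest first coordinate and the largest score precisely when, apart from ties, no other point $(t',x')$ satisfies

$$
t'<t+\{(x'-x)^TZ\}_+ .
$$

Integrating this void probability against the intensity (Mecke's formula) gives $\rho$. The integrand is positive, so $\rho>0$. Deleting the term $\{(x'-x)^TZ\}_+$ would make the integral equal to one. Because $D$ is positive definite, this term is positive on a set of positive $G\times G$ measure whenever $Z\ne0$. Hence $\rho<1$.

*The EBLUPs when $a<2$.* Theorem 1 gives $\pi_E\to0$. Put $Z_g=-g^{1/2}\Delta$. By (5) with $\eta=1$, with probability tending to one,

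$$
-2d_i-s_g\le u_i-\alpha^+\le s_g\quad\text{for all }i.
$$

Since $g^{1/2}s_g\to0$, the inequalities $r_{I_E}\ge r_{(k)}$ imply

$$
x_{I_E}^TZ_g\ge\max_{k\le K}x_{(k)}^TZ_g-o_p(1).
$$

A sample of size $K$ from $G$ converges to $\mathcal X$ in Hausdorff distance as $K\to\infty$, and $Z_g=O_p(1)$. Therefore $\max_{x\in\mathcal X}x^TZ_g-x_{I_E}^TZ_g\to0$ in probability.

The pairs $(x_{I_E},Z_g)$ are tight, and in any subsequential limit the first component maximises $x^TZ$ over $\mathcal X$. This maximiser is unique wherever the convex function $v\mapsto\max_{x\in\mathcal X}x^Tv$ is differentiable, which is almost everywhere. Since $Z$ has a density, the result follows. ∎

### S3 Proof of Theorem 3

Let $\mathcal E=\{I_B=I\}$. The following lemma represents the data as the result of raising a uniformly chosen coordinate of an auxiliary vector.

**Lemma S1.** *Conditionally on $\mathcal E$, we can construct a vector $z'$ and a plane $\ell^*$ such that*

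*(a) $z'_i=z_i$ for all $i\ne I$;*

*(b) $z_i'<\ell^*(x_i)$ for all $i$, and $z_I=\ell^*(x_I)$;*

*(c) $I$ is uniform on $\{1,\dots,g\}$ and independent of $(z',\ell^*)$.*

*Proof.* Put $(b,M)=(\alpha_I,u_I)$. By symmetry, given $\mathcal E$, the index $I$ is uniform and independent of $(b,M,\zeta)$. Given $\mathcal E$, $I$ and $(b,M,\zeta)$, the other pairs $(\alpha_i,u_i)$ are independent, each distributed as $(\alpha_1,u_1)$ conditioned on $\alpha_1<b$ and $u_1<M$.

Replace the pair in row $I$ by a further independent draw from this conditional distribution, and denote the resulting second coordinates by $u_1',\dots,u_g'$. Their conditional distribution does not depend on $I$. Set $z_i'=\zeta+x_i^T\xi_1+u_i'$ and $\ell^*(x)=\zeta+x^T\xi_1+M$. ∎

*Part (i).* Any $p+2$ rows of $X$ are linearly dependent. If they were all contact rows, the corresponding $u_i$ would satisfy a fixed nontrivial linear relation. This has probability zero because the $u_i$ are independent and continuously distributed.

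For the coverage bound, we use the correspondence between violated and binding constraints familiar from randomised linear programming (Gärtner and Welzl, 2001). Condition on $\mathcal E$, and let $\ell$ and $\ell'$ be the frontier planes at $c$ for $z$ and $z'$.

Suppose $I\notin C(c)$. Then $\ell(x_I)>z_I>z_I'$, and $\ell$ lies above $z'$. If $\ell'\ne\ell$, then $\ell'$ strictly precedes $\ell$ in the lexicographic order defining the frontier. So does $(1-t)\ell+t\ell'$ for $0<t\le1$. For small $t$ this plane lies above $z$, which is a contradiction. Hence $\ell'=\ell$, and so $\ell'(x_I)>\ell^*(x_I)$.

It follows that $I\in C(c)$ whenever $x_I$ belongs to

$$
H=\{x:\ell'(x)\le\ell^*(x)\}.
$$

Since $\ell^*$ lies above $z'$, we have $\ell'(c)\le\ell^*(c)$. Thus $H$ is either $\mathbb R^p$ or a closed half-space containing $c$. Lemma S1(c) gives $P(x_I\in H\mid\mathcal E)\ge\operatorname{dep}(c)$.

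*Part (ii).* Subtracting a plane from $z$ does not change the contact set, so we may take $z=u$. Toss the coin in advance. The numbering and the coin then order all the rows by nearness to $c$. Given $\mathcal E$, the ordering of the $u_i$ is uniformly distributed.

Let $K\ge2$ be the smallest integer such that the rows with the $K$ largest $u_i$ lie on both sides of $c$, and let $J$ be the $K$th of these rows. We claim that the rule selects $I$ whenever $I$ is the nearest of these $K$ rows.

Suppose that $x_J<c<x_I$; the other case is symmetric. Let $\phi$ be the least concave majorant of the points $(x_i,u_i)$. It is nondecreasing up to its vertex at $x_I$, and the contact rows are the endpoints of its segment above $c$. Any contact row $i$ with $x_J\le x_i\le x_I$ has $u_i=\phi(x_i)\ge u_J$, and so is one of the $K$ rows. The right contact row lies in $(c,x_I]$ and must therefore be $I$. The left contact row cannot lie in $(x_J,c)$, so it is no nearer than $J$. This proves the claim.

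Put $n=g/2$. Given $K=k$, the first $k-1$ rows are an ordered simple random sample from one side, so the smallest of their numbers has mean $(n+1)/k$. Row $J$ is independently uniform on the other side. It is the nearest of the $k$ rows with probability

$$
\frac{(n+1)/k-1/2}{n}\le\frac1k .
$$

By symmetry among the other $k-1$ rows, $I$ is the nearest with probability at least $1/k$. Finally, $P(K>k\mid\mathcal E)\le2^{-(k-1)}$, so

$$
E(K^{-1}\mid\mathcal E)\ge\sum_{k\ge2}\frac{2^{-(k-1)}}k=2\log2-1.\qquad∎
$$

### S4 Proof of Theorem 4

Identify a plane with its vector of values $(\ell(x_1),\dots,\ell(x_g))$. Let $\mathcal K$ be the closure of the set of these vectors in the compact metrisable space $[-\infty,\infty]^g$. The next lemma extends the stable lottery of Cheng et al. (2020) to our infinite set of candidates; the minimax step is theirs.

**Lemma S2.** *Let $R\subseteq\{1,\dots,g\}$ and $k\ge1$. There is a distribution $Q$ for $(v^1,\dots,v^k)\in\mathcal K^k$, depending measurably on $z_R=(z_i)_{i\in R}$, such that the thresholds $\tau_i=\min_{t\le k}v_i^t$ satisfy:*

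*(a) almost surely, $\tau_i\ge z_i$ for all $i\in R$;*

*(b) for every plane $\ell$ with $\ell(x_i)>z_i$ for all $i\in R$,*

$$
E_Q\,\#\{i\le g:\tau_i>\ell(x_i)\}\le\frac g{k+1}.
$$

*Proof.* Take a finite nonempty family of planes of the kind in (b). Consider the zero-sum game in which one player chooses $k$ members of the family, with repetition allowed. The opponent chooses one member $\ell$ and receives $\#\{i:\tau_i>\ell(x_i)\}$.

Against any mixed strategy of the opponent, the first player can make $k$ independent draws from that same strategy. At each $x_i$, the opponent's plane is then strictly the lowest of $k+1$ exchangeable planes with probability at most $1/(k+1)$. By von Neumann's minimax theorem, there is a $Q$ that satisfies (a), and satisfies the inequality in (b) for every member of the family.

The probability measures on $\mathcal K^k$ form a compact metrisable space under weak convergence. Requirement (a) defines a closed subset of this space. So does the inequality in (b) for each $\ell$, since $\{\tau_i>\ell(x_i)\}$ is open. We have shown that these closed sets have the finite intersection property, so they have a common element.

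The set of pairs $(z_R,Q)$ satisfying (a) and (b) is also closed. For (a), this follows from the portmanteau theorem. For each $\ell$, requirement (b) says that either $z_i\ge\ell(x_i)$ for some $i\in R$ or the displayed inequality holds, and this is a union of closed sets. A nonempty-valued correspondence from a Euclidean space to a compact metric space with closed graph has a Borel selection (Kuratowski and Ryll-Nardzewski, 1965). ∎

*Construction.* Choose $N\ge1$ with $2^N\ge g$. For $n=1,\dots,N$, put

$$
\omega_n=2^{-n-1},\qquad k_n=\lceil2^{n+1}/\delta\rceil-1 .
$$

Form disjoint blocks $R_{s,n}$, for $s=1,2$ and $n\le N$, by assigning the rows independently of each other and of the data. A row enters $R_{s,n}$ with probability $\omega_n$, and enters no block with the remaining probability $2^{-N}$.

For each block, use independent randomisation to draw thresholds $\tau^{s,n}$ from Lemma S2, with $R=R_{s,n}$ and $k=k_n$. Define

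$$
S_s=\{i:z_i>\tau_i^{s,n}\text{ for all }n\le N\},\qquad S=S_1\cup S_2 .
$$

*Coverage.* Condition on $\mathcal E$ and take $(z',\ell^*)$ from Lemma S1. Apply the construction to $z'$, using the same blocks and the same random numbers, to obtain thresholds $\tilde\tau^{s,n}$. Then $I$ is independent of $(\tilde\tau^{s,n},\ell^*)$.

There is an $\eta>0$, depending only on $(z',\ell^*)$, such that $\ell^*(x_i)-\eta>z_i'$ for all $i$. Applying Lemma S2(b) to $\ell^*-\eta$ gives

$$
P\{\tilde\tau_I^{s,n}\ge\ell^*(x_I)\mid\mathcal E\}\le\frac1{k_n+1}\le\delta\,2^{-n-1}.
$$

For at least one value of $s$, row $I$ belongs to none of $R_{s,1},\dots,R_{s,N}$. For this $s$, we have $\tau^{s,n}=\tilde\tau^{s,n}$ for all $n$. Since $z_I=\ell^*(x_I)$, the event $I\notin S$ implies that $\tilde\tau_I^{s,n}\ge\ell^*(x_I)$ for some $s$ and $n$. Hence

$$
P(I\notin S\mid\mathcal E)\le2\sum_{n\ge1}\delta\,2^{-n-1}=\delta .
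$$

*Size.* Fix $z$ and $s$. For a set $A$ of rows, call a subset of the form $\{i\in A:z_i>v_i\}$, with $v\in\mathcal K$, a *cap* of $A$. We use the counting argument behind $\varepsilon$-nets (Haussler and Welzl, 1987).

If planes $\ell_t$ converge to $v$, then, for small $\eta>0$ and large $t$, the plane $\ell_t+\eta$ defines the same cap and passes through none of the points $(x_i,z_i)$. The number of caps is therefore at most the number of open cells cut out by $|A|$ hyperplanes in $\mathbb R^{p+1}$. This is at most

$$
\sum_{l=0}^{p+1}\binom{|A|}{l}\le\Phi(A):=\Big\{e\Big(1+\frac{|A|}{p+1}\Big)\Big\}^{p+1}.
$$

Put $A_{N+1}=\{1,\dots,g\}$ and $A_n=\{i\in A_{n+1}:z_i>\tau_i^{s,n}\}$, so that $S_s=A_1$. Condition on the blocks $R_{s,n'}$ and thresholds $\tau^{s,n'}$ with $n'>n$. These determine $A_{n+1}$, which by Lemma S2(a) is disjoint from those blocks. The rows of $A_{n+1}$ then enter $R_{s,n}$ independently, each with probability at least $\omega_n$.

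Let $W$ be the size of the largest cap of $A_{n+1}$ that is disjoint from $R_{s,n}$. The union bound shows that the conditional probability of $W>t$ is at most $\min\{1,\Phi(A_{n+1})e^{-\omega_nt}\}$. Integrating, the conditional mean of $W$ is at most

$$
\{1+\log\Phi(A_{n+1})\}/\omega_n .
$$

By Lemma S2(a), $A_n$ is a union of $k_n$ caps of $A_{n+1}$, each disjoint from $R_{s,n}$. Thus $|A_n|\le k_nW$. Put $\nu_n=E|A_n|/(p+1)$ and $b_n=4^{n+1}/\delta$, so that $k_n/\omega_n\le b_n$. Jensen's inequality gives

$$
\nu_n\le b_n\{2+\log(1+\nu_{n+1})\}.\tag{6}
$$

We show by downward induction that $\nu_n\le3b_n\log b_n$. This holds for $n=N+1$, because $\nu_{N+1}\le2^N$. For the inductive step, note that $b_{n+1}=4b_n$ and $b_n\ge32$. By (6), it suffices that

$$
e^2\{1+12b\log(4b)\}\le b^3\qquad\text{for }b\ge32 .
$$

At $b=32$, the left side is less than $14000$ and the right side is $32768$. The ratio of the left side to the right side decreases in $b$, so the induction is complete. Finally,

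$$
E|S|\le2(p+1)\nu_1\le6(p+1)b_1\log b_1=96(p+1)\delta^{-1}\log(16/\delta).\qquad∎
$$

### S5 Proof of Theorem 5

*Reduction to residuals.* Let $\theta=(\xi_0,\xi_1^T)^T$ and $\alpha=(\alpha_1,\dots,\alpha_g)^T$. Given $X\theta+\alpha$, we can simulate the full data by adding known terms and independent variables with known distributions. We may therefore regard $S$ as a randomised function of $X\theta+\alpha$.

Give $\theta$ an independent $N(0,t^2\mathrm{Id})$ prior. Write $\alpha=Xb+\alpha^\perp$, where $\alpha^\perp$ is the least squares residual. Then $X\theta+\alpha=X(\theta+b)+\alpha^\perp$, and $b$ is bounded. Given $\alpha$, the total variation distance between the laws of $\theta+b$ and $\theta$ is at most $|b|/t$.

The average success probability is thus within $O(t^{-1})$ of that of $S(X\theta+\alpha^\perp)$, which is a randomised function of $\alpha^\perp$ alone. Letting $t\to\infty$, we see that it suffices to prove the bound for rules based on $\alpha^\perp$.

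*The leading $p+1$ rows are nearly indistinguishable.* Write $\alpha_i=a/(a+1)-d_i$, with $d_i=U_i^{1/a}$. Let $B$ be the set of the $p+1$ best rows, and let $Y=\max_{l\in B}U_l$. Then $B$ is uniformly distributed and independent of $Y$, and $Y$ has the $\mathrm{Beta}(p+1,g-p)$ distribution. For $i\notin B$, put

$$
\tilde d_i=d_i-\sum_{l\in B}\lambda_{il}d_l .
$$

These are the residuals of $d$ from the plane that interpolates it on $B$. Hence $\alpha^\perp$ is a function of $B$ and $(\tilde d_i)_{i\notin B}$, and we may treat the rule as a function of these quantities.

Given $B$ and $(d_l)_{l\in B}$, the other $d_i$ are independent, with the nonincreasing density $at^{a-1}/(1-Y)$ on $(Y^{1/a},1)$. Each $\tilde d_i$ is a translate of $d_i$ by at most $\Lambda_{B,i}Y^{1/a}$ in absolute value.

For a nonincreasing density on $(t_0,\infty)$, the total variation distance from its translate by $v$ equals the mass of $(t_0,t_0+|v|)$. The conditional total variation distance between $(\tilde d_i)_{i\notin B}$ and $(d_i)_{i\notin B}$ is therefore at most

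$$
\frac Y{1-Y}\sum_{i\notin B}\{(1+\Lambda_{B,i})^a-1\}.
$$

Since $E\{Y/(1-Y)\}=(p+1)/(g-p-1)$, the expectation of this bound is the second term in the theorem. The best row is determined by the conditioning variables. So replacing the $\tilde d_i$ by the $d_i$ changes the success probability by at most that term.

Given $B$, $Y$ and $(d_i)_{i\notin B}$, the best row is uniform on $B$. After the replacement, the rule therefore succeeds with probability at most $L/(p+1)$. ∎

### S6 Proof of Corollary 6

Choose $L$ rows at random from $C(c)$, or take all its rows if there are at most $L$. Theorem 3(i) gives the lower bound involving depth.

Next, do the same with the set $S$ of Theorem 4 for $\delta=1/2$. For every value of the data, $E|S|\le192(p+1)\log32<666(p+1)$. Each member of $S$ is retained with probability at least $L/(L+|S|)$. By the Cauchy–Schwarz inequality, the success probability given $\mathcal E$ is at least

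$$
E\Big(\frac{L\,1\{I\in S\}}{L+|S|}\,\Big|\,\mathcal E\Big)\ge\frac{L\,P(I\in S\mid\mathcal E)^2}{L+E(|S|\mid\mathcal E)}\ge\frac{L}{4\{L+666(p+1)\}}\ge\frac1{2700}\min\Big(1,\frac L{p+1}\Big).
$$

Multiplying by $P(\mathcal E)=\pi_B$ gives the other lower bound.

For the upper bound, take $F=F_a$, and let $\gamma_{ij}$ and $e_{ijk}$ be centred normal variables with variances tending to zero. Since $g$ is fixed and $F_a$ is continuous, $\pi_B\to1$. This shows that $V_L\le1$, and that $V_L$ is at most the right side of the inequality in Theorem 5. Letting $a\downarrow0$ gives $V_L\le L/(p+1)$. ∎
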